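# Sharp Sparsity Limits for Operator Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the condition number bound of operator preconditioning [P. Escapil-Inchauspé and C. Jerez-Hanckes, *Comput. Math. Appl.* 102 (2021)] can be when the $N\times N$ Galerkin matrix of the preconditioner has at most $dN$ nonzero entries, with arbitrary positions and complex values. We treat lowest-order nodal bases on quasi-uniform meshes for problems in $H^1(\Omega)$ or $H^{1/2}(\partial\Omega)$, where $\Omega\subset\mathbb R^3$ is a polyhedron. If $d$ is fixed and $|d-2m|<1$ for an integer $m\ge1$, the optimal energy-norm condition number has the order of the $2m$-th root of the unpreconditioned one. For an $h$-independent condition number, order $N\log N$ entries are necessary and sufficient. The lower bounds are attained by real symmetric indefinite matrices.

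## 1. Introduction

Galerkin discretizations of variational problems in a Sobolev space $X=H^s$, $s>0$, produce linear systems $\mathbf A\mathbf u=\mathbf b$ whose condition numbers grow like $h^{-2s}$ as the mesh size $h$ decreases. Operator preconditioning (OP) [2, 3] removes this growth through a second operator $\mathsf C$ and two pairings:
$$
X\xrightarrow{\ \mathsf A\ }X'\xrightarrow{\ \mathsf N^{-1}\ }V\xrightarrow{\ \mathsf C\ }V'\xrightarrow{\ \mathsf M^{-1}\ }X .
$$
The condition number of the discrete product is at most a constant $\mathrm K_\star$ built from continuity and inf-sup constants alone. The price is that the Galerkin matrix $\mathbf C$ is usually dense.

Escapil-Inchauspé and Jerez-Hanckes [1] proved that a perturbation of $\mathsf C$ of relative size $\mu<1$ multiplies $\mathrm K_\star$ by at most $(1+\mu)/(1-\mu)$, which supports the use of strongly compressed preconditioners. Under an additional coercivity assumption they obtained linear convergence of GMRES. For Maxwell problems, this approach has been used to discard the far field of the preconditioner [4] and to reuse one preconditioner across geometries [5]. These results leave open how many entries of $\mathbf C$ must be kept.

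The same question arises for sparse approximate inverses [6, 7]. There, the slow decay of $\mathbf A^{-1}$ is usually handled by changing the basis [8] or by passing to multilevel preconditioners [9, 10], which are cheap to apply but dense once assembled. Lower bounds for entrywise sparsification are known [11, 12], but they concern approximation of a given matrix in the spectral norm. A bounded $\mathrm K_\star$ does not require $\mathbf C$ to approximate anything. We know of no earlier lower bound on $\mathrm K_\star$ covering all patterns and all values, and of no earlier single nodal matrix with nearly linearly many entries and bounded $\mathrm K_\star$ for these problems.

We answer the question for two model settings on quasi-uniform meshes: finite elements in $H^1(\Omega)$ and boundary elements in $H^{1/2}(\partial\Omega)$, with $\Omega\subset\mathbb R^3$. Our main result (Theorem 1) is that the optimal exponent of $h$ is a step function of the average number $d$ of entries per row, with jumps at the odd integers. In particular, **for fixed even $d$ the best condition number has the order of the $d$-th root of $h^{-2s}$**. Theorem 2 lets $d$ grow and places the threshold for $h$-independence at $N\log N$ entries. The perturbation and coercivity hypotheses of [1] cannot reach this threshold: they fail for any family with $o(N^2/\log N)$ entries (Proposition 2).

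The upper bounds combine multilevel splittings [9, 10] with Björck's scaling of the augmented least-squares system [13]. The new step is to fit that larger system inside $\mathbb C^N$, using local oscillations as its auxiliary unknowns. The lower bounds show that rows of every range of lengths are needed. Looking for a sparsely populated range of degrees is a device familiar from bounded-depth superconcentrators [14].

Section 2 fixes the setting, and Section 3 proves the two main tools. The sharp estimates follow in Section 4 and their consequences for GMRES in Section 5. Section 6 lists open questions. Table 1 gives an overview.

| Entries of $\mathbf C$ | Optimal $\mathrm K_\star$, up to constants | Reference |
|---|---|---|
| $dN$, with fixed $d\in(2m-1,2m+1)$ | $h^{-s/m}$ | Theorem 1 |
| $dN$, with any $d\ge1$ | between $N^{c/d}$ and $N^{C/d}$ | Theorem 2 |
| order $N\log N$ | $1$ | Theorem 2 |

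*Table 1: Summary of the estimates.*

## 2. Discrete and Matrix Problem Statements

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$. We treat two cases together:
$$
\text{(FEM)}\quad D=\Omega,\ n=3,\ s=1;\qquad\qquad \text{(BEM)}\quad D=\Gamma,\ n=2,\ s=\tfrac12 .
$$
Set $X:=H^s(D)$ and $V:=X'$. In both cases $n-2s=1$, and we put $\theta:=2s/n=1-1/n$.

Consider conforming, shape-regular, quasi-uniform simplicial meshes of $D$, with vertices $x_1,\dots,x_N$ and $N\simeq h^{-n}$. The hat functions $\varphi_i$ span $X_h$, and $\mathbf u\in\mathbb C^N$ represents $u_h=\sum u_i\varphi_i$. We take $h$ sufficiently small. Constants in $\lesssim$ and $\simeq$ never depend on $h$ or on the matrix $\mathbf C$ below. We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{nnz}$ for the number of nonzero entries.

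**Assumption 1.** The sesquilinear form $\mathsf a$, with Galerkin matrix $\mathbf A$, is continuous on $X\times X$. Its inf-sup constant on $X_h\times X_h$ satisfies $\gamma_{\mathsf A}\gtrsim1$.

Examples are $-\Delta+1$ with Neumann conditions and the stabilized hypersingular operator.

Let $V_h$ be spanned by functions $\psi_i$, which are either the indicators of the barycentric dual cells or the hat functions, scaled so that $\int_D\psi_i=1$. For both choices, the duality pairing $\mathsf m$ has inf-sup constant $\gamma_{\mathsf M}\gtrsim1$ on $X_h\times V_h$ [3, 15]. Let $\mathbf M$ be its matrix.

Any invertible $\mathbf C\in\mathbb C^{N\times N}$ is the Galerkin matrix of a form $\mathsf c$ on $V_h\times V_h$, with norm $\|\mathsf c\|$ and inf-sup constant $\gamma_{\mathsf C}$. Let $\kappa$ denote the condition number in the norm of $X$. Then [1, Theorem 1] gives
$$
\kappa(\mathbf P\mathbf A)\le \mathrm K_\star:=\frac{\|\mathsf m\|^2\|\mathsf c\|\|\mathsf a\|}{\gamma_{\mathsf M}^2\gamma_{\mathsf C}\gamma_{\mathsf A}},\qquad \mathbf P:=\mathbf M^{-1}\mathbf C\mathbf M^{-T}.\tag{1}
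$$

### 2.1. Norms on coefficient vectors

Define the scaled energy norm and its dual by
$$
\|\mathbf u\|_+:=h^{-1/2}\|u_h\|_X,\qquad \|\mathbf v\|_-:=\sup_{\mathbf u\neq0}\frac{|(\mathbf v,\mathbf u)|}{\|\mathbf u\|_+}.
$$
The standard inverse inequalities and the embedding $X\subset L^{2n}(D)$ [16, 17] read
$$
\|\mathbf u\|_+\lesssim|\mathbf u|\lesssim h^{-s}\|\mathbf u\|_+,\qquad \|\mathbf u\|_{\ell^{2n}}\lesssim\|\mathbf u\|_+,\qquad \sum_{i\sim j}|u_i-u_j|^2\lesssim\|\mathbf u\|_+^2,\tag{2}
$$
where the sum runs over mesh edges. By duality, $|\mathbf v|\lesssim\|\mathbf v\|_-$.

Let $Rf:=(\int_Df\psi_i)_{i=1}^N$. The quasi-interpolant $f\mapsto\sum(Rf)_i\varphi_i$ is uniformly bounded on $L^2(D)$ and $H^1(D)$, hence on $X$. Also, $(Ru_h)_i$ is a convex combination of $u_i$ and its neighbouring values. Thus
$$
\|Rf\|_+\lesssim h^{-1/2}\|f\|_X,\qquad |Rf|\lesssim h^{-n/2}\|f\|_{L^2(D)},\qquad |\mathbf u-Ru_h|\lesssim\|\mathbf u\|_+.\tag{3}
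$$

The quantities we study are
$$
\mathrm K(\mathbf C):=\|\mathbf C\|_{-\to+}\|\mathbf C^{-1}\|_{+\to-},\qquad \mathrm K_h(d):=\inf\{\mathrm K(\mathbf C):\ \mathbf C\text{ invertible},\ \operatorname{nnz}(\mathbf C)\le dN\}.
$$
By duality, $\mathrm K(\mathbf C^H)=\mathrm K(\mathbf C)$.

**Lemma 1 (Equivalent condition numbers).** *For every invertible $\mathbf C$,*
$$\kappa(\mathbf P\mathbf A)\simeq \mathrm K_\star\simeq\mathrm K(\mathbf C)\simeq\kappa(\mathbf C\mathbf A).$$

*Proof.* Let $v_h=\sum v_i\psi_i$. Since $\langle v_h,f\rangle=(\mathbf v,Rf)$, (3) gives $h^{1/2}\|v_h\|_V\lesssim\|\mathbf v\|_-$. Conversely,
$$(\mathbf v,\mathbf u)=\langle v_h,u_h\rangle+(\mathbf v,\mathbf u-Ru_h),$$
and the inverse inequality in $V_h$ gives $|\mathbf v|\simeq h^{n/2}\|v_h\|_{L^2(D)}\lesssim h^{1/2}\|v_h\|_V$. Using (3) again,
$$
\|\mathbf v\|_-\simeq h^{1/2}\|v_h\|_V.\tag{4}
$$
Hence $\mathrm K(\mathbf C)\simeq\|\mathsf c\|/\gamma_{\mathsf C}\simeq\mathrm K_\star$. The other factors of $\mathbf P\mathbf A$ represent uniformly conditioned operators, so $\kappa(\mathbf P\mathbf A)\simeq\|\mathsf c\|/\gamma_{\mathsf C}$. Finally, $\mathbf A$ is uniformly conditioned as a map from $\|\cdot\|_+$ to $\|\cdot\|_-$, which gives the last equivalence. ∎

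**Remark 1.** By the last equivalence, our estimates for $\mathrm K_h(d)$ also apply to sparse approximate inverses, where no pairing matrices are used.

### 2.2. Coarse functions

Write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R^3)$ and $H^1(\mathbb R^3)$. Restriction to $D$ maps $H^1(\mathbb R^3)$ boundedly onto $X$ and has a bounded right inverse. We apply $R$ to functions on $\mathbb R^3$ through this restriction. If $D_\delta$ is the $\delta$-neighbourhood of $D$, then
$$
\delta^{s-1}\|U\|_{L^2(D_\delta)}\lesssim\|U\|_0^s\|U\|_1^{1-s},\qquad |RU|\lesssim h^{-1/2-s}\|U\|_0^s\|U\|_1^{1-s}.\tag{5}
$$
For (FEM) this is immediate from (3). For (BEM), use also that $\int_E|U|^2\le\|U\|_0\|\nabla U\|_0$ for every plane $E$, and that $\Gamma$ lies in finitely many planes.

Fix $\varepsilon\in(0,1]$. Let $\chi$ be the continuous function that vanishes outside $[0,1+\varepsilon]$, equals $1$ on $[\varepsilon,1]$, and is linear on the two remaining intervals. For $h\lesssim\delta\le1$ and a shift $y\in[0,1]^3$, the functions
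$$
\chi_z(\xi):=\prod_{k=1}^3\chi(\xi_k/\delta-y_k-z_k),\qquad z\in\mathbb Z^3,
$$
form a partition of unity on $\mathbb R^3$. For $\varepsilon=1$ they are the trilinear hat functions.

Let $\mathbf Y_\delta$ have as columns the nonzero vectors $R\chi_z$. Its entries are nonnegative, and each row has sum $1$ and $O(1)$ nonzero entries. It has $O(\delta^{-n})$ columns, each with $O(N\delta^n)$ nonzero entries. Put $\mathbf G_\delta:=(h/\delta)^{1/2}\mathbf Y_\delta$.

**Lemma 2 (One-level splitting).** *With constants depending on $\varepsilon$, we have $\|\mathbf G_\delta\mathbf c\|_+\lesssim|\mathbf c|$ for all $\mathbf c$. Moreover, for each $U\in H^1(\mathbb R^3)$ there are $\mathbf c$ and $U'$ with $RU=\mathbf G_\delta\mathbf c+RU'$ and*
$$
|\mathbf c|\lesssim h^{-1/2}\delta^{-s}\|U\|_0^s\|U\|_1^{1-s},\qquad \|U'\|_1+\delta^{-1}\|U'\|_0\lesssim\|U\|_1 .
$$

*Proof.* The first claim follows from (3) and $\|\sum\alpha_z\chi_z\|_1\lesssim\delta^{1/2}|\alpha|$.

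Let $\bar U_z$ be the mean of $U$ over the cube $\operatorname{supp}\chi_z$, and set $U':=\sum_z\chi_z(U-\bar U_z)$. Poincaré's inequality on these cubes gives the bounds for $U'$. For the indices with $R\chi_z\ne0$, set $c_z:=(\delta/h)^{1/2}\bar U_z$. Their cubes lie in $D_{4\delta}$, so $|\mathbf c|^2\lesssim h^{-1}\delta^{-2}\|U\|^2_{L^2(D_{4\delta})}$. Now apply (5). ∎

## 3. Row Lengths and Sparse Embeddings

### 3.1. A lower bound from missing row lengths

Let $d_i$ be the number of nonzero entries in row $i$ of $\mathbf C$. A set of rows *misses* a column if all its entries in that column vanish. The next lemma will be applied to the short, medium and long rows. Its test vectors avoid the supports of the medium rows, satisfy one linear constraint per long row, and are too smooth for the short rows to detect.

**Lemma 3 (Gap lemma).** *There is $c_0\in(0,1]$, independent of $h$, with the following property. Let $1\le p\le N$ and $\eta\in(0,1]$. Partition the rows of an invertible $\mathbf C$ into sets $\mathcal S,\mathcal M,\mathcal L$. Suppose that $\mathcal M$ misses at least $\eta N$ columns and that $\#\mathcal L\le c_0\eta N/p$. Then, uniformly in $p$ and $\eta$,*
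$$
\mathrm K(\mathbf C)^{-2}\lesssim\frac1{\eta^2N}\sum_{i\in\mathcal S}d_i\Big(\frac{d_i}{p}\Big)^{\theta}.\tag{6}
$$

*Proof.* Normalize $\|\mathbf C\|_{-\to+}=1$. By (2), each coordinate vector satisfies $\|\mathbf e_i\|_-\lesssim1$, and therefore $\|\mathbf C^H\mathbf e_i\|_{\ell^{2n}}\lesssim1$. Hölder's inequality gives
$$
\Big(\sum_j|C_{ij}|\Big)^2\lesssim d_i^{\,2-1/n}=d_i^{\,1+\theta}.\tag{7}
$$

Take $\varepsilon=1$ and $\delta=(p/N)^{1/n}$. Form $\mathbf Y$ by keeping row $j$ of $\mathbf Y_\delta$ if $\mathcal M$ misses column $j$, and replacing it by zero otherwise. Each kept row has Euclidean norm $\gtrsim1$, so $\|\mathbf Y\|_F^2\gtrsim\eta N$. The row and column sums bound the spectral norm: $\|\mathbf Y\|_2^2\lesssim p$.

Let $\mathbf Q$ be the orthogonal projector onto $\{\mathbf c:(\mathbf C\mathbf Y\mathbf c)_i=0\text{ for all }i\in\mathcal L\}$. This subspace has codimension at most $\#\mathcal L$. For small enough $c_0$,
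$$
\operatorname{tr}(\mathbf Y_\delta^T\mathbf Y\mathbf Q)=\|\mathbf Y\mathbf Q\|_F^2\ge\|\mathbf Y\|_F^2-\#\mathcal L\,\|\mathbf Y\|_2^2\gtrsim\eta N .
$$
Let $\mathbf v_z$ be the columns of $\mathbf Y\mathbf Q$. Lemma 2 and duality give $\|\mathbf v\|_-\gtrsim|\mathbf G_\delta^T\mathbf v|$. The square matrix $\mathbf Y_\delta^T\mathbf Y\mathbf Q$ has order $O(N/p)$, and $h/\delta\simeq p^{-1/n}$. Applying the Cauchy–Schwarz inequality to its diagonal,
$$
\sum_z\|\mathbf v_z\|_-^2\gtrsim\frac h\delta\,\|\mathbf Y_\delta^T\mathbf Y\mathbf Q\|_F^2\gtrsim p^{-1/n}\,\frac{(\eta N)^2}{N/p}=\eta^2Np^{\theta}.\tag{8}
$$

The rows of $\mathbf C\mathbf Y\mathbf Q$ indexed by $\mathcal M\cup\mathcal L$ vanish, and every row of $\mathbf Y\mathbf Q$ has norm at most $1$. By (2) and (7),
$$
\sum_z\|\mathbf C\mathbf v_z\|_+^2\lesssim\|\mathbf C\mathbf Y\mathbf Q\|_F^2\lesssim\sum_{i\in\mathcal S}d_i^{\,1+\theta}.\tag{9}
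$$
Since $\|\mathbf v_z\|_-\le\mathrm K(\mathbf C)\|\mathbf C\mathbf v_z\|_+$, (8) and (9) imply (6). ∎

### 3.2. From a splitting to a single sparse matrix

An additive preconditioner $\mathbf I+\mathbf G\mathbf G^T$ has many entries because it is quadratic in the coarse functions. The following construction is linear in them.

**Proposition 1 (Sparse embedding).** *Let $\mathbf G\in\mathbb R^{N\times r}$ with $0\le r\le N/4$, and let $\sigma\ge1$. Assume that:*

*(i) $\|\mathbf G\mathbf c\|_+\lesssim|\mathbf c|$ for all $\mathbf c$;*

*(ii) every $\mathbf u$ can be written as $\mathbf u_0+\mathbf G\mathbf c$ with $|\mathbf u_0|+|\mathbf c|\lesssim\sigma\|\mathbf u\|_+$.*

*Let $T$ count the pairs $(i,z)$ for which $x_i$ is within six mesh edges of some $x_j$ with $G_{jz}\neq0$. Then there is a real symmetric indefinite $\mathbf C$ with*
$$
\mathrm K(\mathbf C)\lesssim\sigma,\qquad \operatorname{nnz}(\mathbf C)\le N+6(r+1)+2T .
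$$

*Proof.* **Local coordinates.** The cube of a connected graph has a Hamiltonian path [18]. We can therefore order the vertices so that consecutive ones are at most three edges apart. Append a zero column to $\mathbf G$, if needed, to make $N-3r$ even. Cut the ordered list into $r$ triples followed by pairs, and call these *blocks*.

Let the columns of $\mathbf E$ be the indicator vectors of the blocks. Let $\mathbf F$ have a column $\mathbf e_i-\mathbf e_j$ for each block $(i,j)$ or $(i,j,k)$, and a further column $\mathbf e_k$ for each triple. Up to a permutation of columns, $[\mathbf E\ \ \mathbf F]$ is block diagonal with blocks
$$
\begin{pmatrix}1&1\\1&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1&0\\1&-1&0\\1&0&1\end{pmatrix}.
$$
Thus this matrix and $[\tilde{\mathbf E}\ \ \tilde{\mathbf F}]:=[\mathbf E\ \ \mathbf F]^{-T}$ have bounded spectral norms, and
$$
\mathbf I=\mathbf E\tilde{\mathbf E}^T+\mathbf F\tilde{\mathbf F}^T,\qquad\tilde{\mathbf F}^T\mathbf F=\mathbf I,\qquad\tilde{\mathbf F}^T\mathbf E=0 .
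$$
Each column of $\tilde{\mathbf F}$ is supported in one block and has sum zero. Vertex degrees are bounded, so the last inequality in (2) and duality give
$$
|\tilde{\mathbf F}^T\mathbf u|\lesssim\|\mathbf u\|_+,\qquad\|\tilde{\mathbf F}\mathbf b\|_-\lesssim|\mathbf b|.\tag{10}
$$
In particular, $\boldsymbol\Pi:=\mathbf E\tilde{\mathbf E}^T=\mathbf I-\mathbf F\tilde{\mathbf F}^T$ is uniformly bounded in $\|\cdot\|_+$.

**The matrix.** Define $\boldsymbol\Phi$, of the same size as $\mathbf F$, as follows. In the position of a column $\mathbf e_i-\mathbf e_j$, put the indicator of its block. In the positions of the $r$ columns $\mathbf e_k$, put the columns of $\boldsymbol\Pi\mathbf G$. Then $\tilde{\mathbf F}^T\boldsymbol\Phi=0$, and $\|\boldsymbol\Phi\mathbf a\|_+\lesssim|\mathbf a|$ by (i). For $\beta\in(0,1]$ to be chosen, set
$$
\mathbf C:=\beta\mathbf I+\boldsymbol\Phi\mathbf F^T+\mathbf F\boldsymbol\Phi^T.\tag{11}
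$$
The bound on $\boldsymbol\Phi$, together with (2) and duality, gives $\|\mathbf C\|_{-\to+}\lesssim1$.

The indicator of a pair contributes $\operatorname{diag}(2,-2)$ to (11). That of a triple contributes at most six off-diagonal entries. The columns of $\boldsymbol\Pi\mathbf G$ contribute at most $2T$ entries. This proves the count. Both $\beta+2$ and $\beta-2$ occur on the diagonal, so $\mathbf C$ is indefinite.

**The inf-sup constant.** Let $\|\mathbf v\|_-=1$, and put
$$t:=\|\mathbf C\mathbf v\|_+,\qquad \mathbf a:=\boldsymbol\Phi^T\mathbf v,\qquad \mathbf b:=\mathbf F^T\mathbf v.$$
By (ii), every $\mathbf u$ equals $\mathbf F\tilde{\mathbf F}^T\mathbf u+\mathbf E\tilde{\mathbf E}^T\mathbf u_0+\boldsymbol\Pi\mathbf G\mathbf c$. Pairing with $\mathbf v$ and using (10) gives
$$
1\lesssim|\mathbf b|+\sigma|\mathbf a|.\tag{12}
$$
Next, $\tilde{\mathbf F}^T\mathbf C\mathbf v=\beta\tilde{\mathbf F}^T\mathbf v+\mathbf a$, so
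$$
|\mathbf a|\lesssim t+\beta.\tag{13}
$$

To bound $\mathbf b$, write $\mathbf v=\tilde{\mathbf F}\mathbf b+\mathbf v'$ with $\mathbf v':=\tilde{\mathbf E}\mathbf E^T\mathbf v$. Since $\mathbf E^T\mathbf v$ is a subvector of $\mathbf a$, we have $|\mathbf v'|\lesssim|\mathbf a|$. Test with
$$\mathbf w:=\tilde{\mathbf F}\mathbf b-\mathbf v'=2\tilde{\mathbf F}\mathbf b-\mathbf v.$$
It satisfies $\mathbf F^T\mathbf w=\mathbf b$ and $\boldsymbol\Phi^T\mathbf w=-\mathbf a$. Also $\|\mathbf w\|_-\lesssim1$, by (10) and $|\mathbf b|\lesssim|\mathbf v|\lesssim1$. The cross terms cancel in
$$
\operatorname{Re}(\mathbf C\mathbf v,\mathbf w)=\operatorname{Re}\big[\beta(\mathbf v,\mathbf w)-(\mathbf b,\mathbf a)+(\mathbf a,\mathbf b)\big]=\beta\big(|\tilde{\mathbf F}\mathbf b|^2-|\mathbf v'|^2\big).
$$
Hence $|\mathbf b|^2\lesssim t/\beta+|\mathbf a|^2$. Together with (12) and (13), this gives
$$
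1\le C_1\big((t/\beta)^{1/2}+\sigma t+\sigma\beta\big),
$$
with $C_1\ge1$ independent of $\beta$ and $\sigma$. The choice $\beta=1/(2C_1\sigma)$ forces $t\gtrsim1/\sigma$. ∎

## 4. Optimal Sparse Operator Preconditioning

The two tools match, which yields our main result.

**Theorem 1 (Fixed number of entries per row).** *In cases (FEM) and (BEM), let $m\ge1$ be an integer and let $2m-1<d<2m+1$. For all sufficiently small $h$,*
$$
\mathrm K_h(d)\simeq h^{-s/m}.
$$
*The constants and the threshold on $h$ may depend on $d$. A real symmetric matrix attains the upper bound.*

*Proof.* **Lower bound.** Let $\mathbf C$ be invertible with $\operatorname{nnz}(\mathbf C)\le dN$. Choose $\eta>0$ with $(2m+1)(1-2\eta)>d$, and put
$$p_j:=(d/\eta)N^{j/m},\qquad 0\le j\le m.$$
Call a row or column *heavy* if it has more than $p_0$ entries, and *light* otherwise. At most $\eta N$ rows and at most $\eta N$ columns are heavy. For $1\le j\le m$, let
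$$\mathcal M_j:=\{i:p_{j-1}<d_i\le p_j\}.$$

We claim that, for $\mathbf C$ or for $\mathbf C^H$, some $\mathcal M_j$ misses at least $\eta N$ columns. If not, we find three disjoint groups of nonzero entries:

- Each $\mathcal M_j$ meets at least $(1-2\eta)N$ light columns. This gives $m(1-2\eta)N$ entries in heavy rows and light columns.
- The same argument for $\mathbf C^H$ gives $m(1-2\eta)N$ entries in light rows and heavy columns.
- Since $\det\mathbf C\ne0$, there are $N$ nonzero entries in distinct rows and columns. At least $(1-2\eta)N$ of them lie in light rows and light columns.

The total exceeds $dN$, which proves the claim.

Apply Lemma 3 to the matrix and index given by the claim, with
$$\mathcal S=\{d_i\le p_{j-1}\},\qquad \mathcal M=\mathcal M_j,\qquad \mathcal L=\{d_i>p_j\},\qquad p=c_0N^{j/m}.$$
Its hypotheses hold for large $N$, because $\#\mathcal L\le dN/p_j=c_0\eta N/p$. We obtain
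$$
\mathrm K(\mathbf C)^{-2}\lesssim\eta^{-2}d\,(p_{j-1}/p)^\theta\lesssim N^{-\theta/m}\simeq h^{2s/m}.
$$

**Upper bound.** Choose $\varepsilon\in(0,1]$ with $1+2(m-1)(1+\varepsilon)^3<d$. Put $\delta_j:=h^{j/m}$ and
$$\mathbf G:=[\mathbf G_{\delta_1}\ \cdots\ \mathbf G_{\delta_{m-1}}],$$
which is empty if $m=1$. This matrix has $r=o(N)$ columns. Since $m$ is fixed, Lemma 2 gives hypothesis (i) of Proposition 1.

For (ii), let $\|\mathbf u\|_+=1$, and let $U_0$ extend $u_h$ with $\|U_0\|_1\lesssim h^{1/2}$. Apply Lemma 2 successively at the scales $\delta_1,\dots,\delta_{m-1}$. This gives $RU_{j-1}=\mathbf G_{\delta_j}\mathbf c_j+RU_j$, with
$$
\|U_j\|_1+\delta_j^{-1}\|U_j\|_0\lesssim h^{1/2},\qquad|\mathbf c_j|\lesssim(\delta_{j-1}/\delta_j)^s=h^{-s/m}.
$$
The remainder is $\mathbf u_0=(\mathbf u-Ru_h)+RU_{m-1}$. By (3) and (5), $|\mathbf u_0|\lesssim(\delta_{m-1}/h)^s=h^{-s/m}$. Thus (ii) holds with $\sigma=h^{-s/m}$, for any choice of the shifts.

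At scale $\delta_j$, a pair $(i,z)$ is counted by $T$ only if $x_i$ lies within distance $O(h)$ of $\operatorname{supp}\chi_z$. For fixed $i$, the mean number of such $z$ over all shifts $y$ is at most $(1+\varepsilon+O(h/\delta_j))^3$. At each scale, choose a shift for which the sum over $i$ is at most its mean. Since $h/\delta_j\to0$, Proposition 1 gives $\mathrm K(\mathbf C)\lesssim h^{-s/m}$ with
$$
\operatorname{nnz}(\mathbf C)\le\big(1+2(m-1)(1+\varepsilon)^3+o(1)\big)N\le dN.\qquad∎
$$

**Remark 2.** In case (FEM), averages of $2$, $4$, $6$ and $10$ entries per row reduce the order $h^{-2}$ to $h^{-1}$, $h^{-1/2}$, $h^{-1/3}$ and $h^{-1/5}$. Raising $d$ from $3.01$ to $4.99$ gains only a constant factor. The proof explains the jumps: the diagonal costs one entry per row, and each further scale costs two.

We now allow $d$ to depend on $h$.

**Theorem 2 (Threshold for $h$-independence).** *In cases (FEM) and (BEM), there are $c,C>0$ such that, uniformly in $d\ge1$ and in sufficiently small $h$,*
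$$
N^{c/d}\lesssim\mathrm K_h(d)\lesssim N^{C/d}.
$$
*A real symmetric matrix attains the upper bound. In particular, $\mathrm K_h(d)$ stays bounded as $h\to0$ if and only if $d\gtrsim\log N$.*

*Proof.* **Lower bound.** Let $\operatorname{nnz}(\mathbf C)\le dN$, and set
$$w:=\Big\lfloor \frac{c_0\log_2N}{2d}\Big\rfloor-6.$$
If $w<0$, then $N^{1/d}\lesssim1$ and the claim follows from $\mathrm K(\mathbf C)\ge1$. Otherwise define
$$
\omega(t):=\min\{(2^wt)^\theta,\ 1,\ 1/t\},\qquad t>0.
$$
Since $\theta\ge1/2$, summing the two geometric tails gives $\sum_{\ell\in\mathbb Z}\omega(2^{-\ell}t)\le w+6$. Averaging over $p=2^\ell$ with $0\le\ell\le\log_2N$, we find $p\in[1,N]$ such that
$$
\sum_id_i\,\omega(d_i/p)\le\frac{dN(w+6)}{\log_2N}\le\frac{c_0N}2.\tag{14}
$$

Let $\mathcal S=\{d_i\le2^{-w}p\}$ and $\mathcal L=\{d_i>p\}$, and let $\mathcal M$ contain the other rows. By (14), the rows in $\mathcal M$ have at most $N/2$ entries in total, and $p\,\#\mathcal L\le c_0N/2$. Lemma 3 therefore applies with $\eta=1/2$. Using (14) once more on $\mathcal S$ gives $\mathrm K(\mathbf C)^{-2}\lesssim2^{-\theta w}$, as required.

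**Upper bound.** Take $\varepsilon=1$ and $y=0$. Let $Q_\ell$ be the $L^2(\mathbb R^3)$-projection onto the space $S_\ell$ of square-integrable, continuous, piecewise trilinear functions on $2^{-\ell}\mathbb Z^3$. We use the classical multilevel inequalities [10]:
$$
\Big\|\sum_{\ell\ge0}U_\ell\Big\|_1^2\lesssim\sum_{\ell\ge0}4^\ell\|U_\ell\|_0^2\quad(U_\ell\in S_\ell),\qquad\sum_{\ell\ge0}4^\ell\|U-Q_\ell U\|_0^2\lesssim\|U\|_1^2.\tag{15}
$$
They imply $\|Q_\ell U\|_1\lesssim\|U\|_1$. Recall also that $\|\sum\alpha_z\chi_z\|_0\simeq\delta^{3/2}|\alpha|$.

Choose $L$ with $2^{-L}\simeq h$ so that the matrices $\mathbf G_{2^{-\ell}}$, $0\le\ell\le L$, have at most $N/4$ columns in total. For an integer $w\ge1$, let $\ell_1<\dots<\ell_J=L$ be the nonnegative members of the sequence $L,L-w,L-2w,\dots$ Let $\mathbf G$ collect the matrices of these levels. Hypothesis (i) follows from (3) and the first inequality in (15).

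For (ii), let $\|\mathbf u\|_+=1$, and let $U$ extend $u_h$ with $\|U\|_1\lesssim h^{1/2}$. Set $W_1:=Q_{\ell_1}U$, and $W_j:=(Q_{\ell_j}-Q_{\ell_{j-1}})U$ for $j>1$. Expanding each $W_j$ in hat functions gives $RQ_LU=\mathbf G\mathbf c$, where by (15)
$$
|\mathbf c|^2\lesssim h^{-1}\sum_j4^{\ell_j}\|W_j\|_0^2\lesssim4^w .
$$
The remainder $\mathbf u_0=(\mathbf u-Ru_h)+R(U-Q_LU)$ satisfies $|\mathbf u_0|\lesssim1$ by (3), (5) and (15).

Each level contributes $O(N)$ to $T$. Proposition 1 thus gives, with constants independent of $w$,
$$
\mathrm K(\mathbf C)\lesssim2^w,\qquad\operatorname{nnz}(\mathbf C)\le C_2N(1+L/w).
$$
For $d\ge2C_2$, take $w=\lceil2C_2L/d\rceil$. For $d<2C_2$, take $\mathbf C=\mathbf I$, which has $\mathrm K(\mathbf I)\lesssim h^{-2s}\lesssim N$ by (2). ∎

## 5. Iterative Solvers Performance

### 5.1. Elliptic case

A bounded condition number does not by itself imply convergence of GMRES. For the matrices above, symmetry supplies what is missing. Let $\kappa_S$ be the ratio of the largest to the smallest eigenvalue modulus.

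**Corollary 1 (Weighted GMRES).** *Let $\mathsf a$ be Hermitian and elliptic, and let $\mathbf C$ be Hermitian and invertible. Then $\varkappa:=\kappa_S(\mathbf P\mathbf A)\simeq\mathrm K(\mathbf C)$. Hence Theorems 1 and 2 also give the optimal spectral condition number among Hermitian $\mathbf C$. The residuals of preconditioned GMRES in the energy inner product satisfy*
$$
\|\mathbf P\mathbf r_k\|_{\mathbf A}\le2\Big(\frac{\varkappa-1}{\varkappa+1}\Big)^{\lfloor k/2\rfloor}\|\mathbf P\mathbf r_0\|_{\mathbf A}.
$$
*In particular, $O(N\log N)$ entries suffice for $h$-independent linear convergence.*

*Proof.* The matrix $\mathbf P\mathbf A$ is self-adjoint in the energy inner product, so $\varkappa$ is its condition number in the energy norm. Lemma 1 gives the first claim. For the residual bound, use the normalized Chebyshev polynomial of degree $\lfloor k/2\rfloor$ in the variable $\lambda^2$, on the interval $[\min|\lambda|^2,\max|\lambda|^2]$. ∎

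**Remark 3.** The resulting iteration bound is linear in $\varkappa$. It improves on the standard bound for unpreconditioned conjugate gradients once $d>3$.

**Remark 4.** Without symmetry, no such lower bound holds for $\kappa_S(\mathbf C\mathbf A)$. If all principal minors of $\mathbf A$ are nonzero, a complex diagonal $\mathbf C$ can give $\mathbf C\mathbf A$ any prescribed spectrum [19]. This is why we measure general matrices by $\mathrm K_\star$.

### 5.2. Perturbations and coercivity

Recall from [1, Definition 1] that $\mathsf c_h$ is an $(h,\mu)$-perturbation of a continuous form $\mathsf c$ on $V\times V$ if
$$|(\mathsf c-\mathsf c_h)(v_h,w_h)|\le\mu\gamma_{\mathsf C}\|v_h\|_V\|w_h\|_V\qquad\text{for all }v_h,w_h\in V_h.$$
The linear GMRES estimates of [1] assume a lower bound on
$$
\mathcal V_H(\mathbf P\mathbf A):=\min_{\mathbf u\ne0}\frac{|(\mathbf P\mathbf A\mathbf u,\mathbf u)_H|}{(\mathbf u,\mathbf u)_H},
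$$
where $(\cdot,\cdot)_H$ is an inner product inducing the topology of $X$. Neither hypothesis is compatible with the threshold of Theorem 2. The proof uses the elementary comparison of entrywise $\ell^1$ and $\ell^2$ norms, as in [12, Theorem 3].

**Proposition 2 (Limits of the bi-parametric hypotheses).** *Along a sequence $h\to0$, let the matrices of the forms $\mathsf c_h$ have $o(N^2/\log N)$ nonzero entries.*

*(i) There are no fixed $\mathsf c\ne0$ and $\mu<1$ such that every $\mathsf c_h$ is an $(h,\mu)$-perturbation of $\mathsf c$.*

*(ii) If $\|\mathsf c_h\|\lesssim1$, then $\mathcal V_H(\mathbf P\mathbf A)\to0$ for each fixed inner product $(\cdot,\cdot)_H$.*

*Proof.* Assume first that $\|\mathsf c_h\|\lesssim1$. Let $\mathbf H$ be the Gram matrix of the $\varphi_i$ in $X$. By Lemma 2, (3) and (5), every $\mathbf u$ is within Euclidean distance $O(N^{1/2}\delta^s\|u_h\|_X)$ of the range of $\mathbf G_\delta$. This range has dimension $O(\delta^{-n})$, and $|\mathbf u|\lesssim N^{1/2}\|u_h\|_X$. By the min-max principle, the $k$-th largest eigenvalue of $\mathbf H^{-1}$ is $O(Nk^{-\theta})$.

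By (4), $\|\mathbf H^{1/2}\mathbf C\mathbf H^{1/2}\|_2\lesssim1$. Hölder's inequality for Schatten norms then yields
$$
\|\mathbf C\|_F\lesssim\|\mathbf H^{-1}\|_F\lesssim N\sqrt{\log N}.
$$

A continuous function $f$ is the uniform limit of $f_h:=\sum_if(x_i)(\int_D\varphi_i)\psi_i$, whose coefficients are $O(1/N)$. For continuous $f$ and $g$ we therefore have
$$
|\mathsf c_h(f_h,g_h)|\lesssim N^{-2}\operatorname{nnz}(\mathbf C)^{1/2}\|\mathbf C\|_F\to0 .
$$
By density and uniform boundedness,
$$
\mathsf c_h(v_h,w_h)\to0\quad\text{whenever }v_h,w_h\in V_h\text{ converge in }V.\tag{16}
$$

For (i), such perturbations would be uniformly bounded, since $\gamma_{\mathsf C}\le\|\mathsf c\|$. Passing to the limit with (16) would give $\|\mathsf c\|\le\mu\|\mathsf c\|$, a contradiction.

For (ii), define $v_h,w_h\in V_h$ by $\langle v_h,y_h\rangle=\mathsf a(1,y_h)$ and $\langle y_h,w_h\rangle=(y_h,1)_H$ for all $y_h\in X_h$. They are stable Petrov–Galerkin projections of fixed elements of $V$, so they converge. If $\mathbf u$ represents the constant $1$, then $(\mathbf P\mathbf A\mathbf u,\mathbf u)_H=\mathsf c_h(v_h,w_h)$, which tends to zero by (16). ∎

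## 6. Conclusion

In the two model settings, we have found the exact order of the best OP bound for every fixed $d>1$ other than the odd integers. We have also shown that $h$-independence costs order $N\log N$ entries. Inf-sup stability thus permits far sparser matrices than uniform coercivity or perturbation of a fixed form.

Our lower bounds concern the condition number obtained with one matrix in a nodal basis. They do not bound iteration counts, and they do not apply to factored or hierarchical formats. Open questions include the order of $\mathrm K_h(d)$ at odd $d$, graded meshes, and the corresponding threshold for the electric field integral equation.
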